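\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jac}[2]{\left(\frac{#1}{#2}\right)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\card}{card}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\setlist[enumerate,1]{label={\upshape(\roman*)}}

\title{Difference sets and Zauner's problem over a fixed finite field}
\author{Claude}
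\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The unitary space $\F_{q^2}^d$ contains at most $d^2$ equiangular lines. Gabor systems generated by Singer difference sets are known to reach this bound, but that construction gives only finitely many dimensions for each $q$. In this paper we fix the field and let the dimension grow. If $q$ is not a square, and in particular if $q$ is prime, we use difference sets to construct $d^2-O_q(d^{5/3})$ equiangular lines in every dimension $d$. For every $q$ we then prove an obstruction of Bruck--Ryser--Chowla type, which rules out $d^2$ lines in at least half of the odd dimensions. Over $\F_9$ we settle the existence problem completely: for $d\geq 2$, there are $d^2$ equiangular lines if and only if $d\equiv 2 \pmod 6$.
\end{abstract}

\maketitle

\section{Introduction}

Equiangular tight frames are the frames whose coherence meets the Welch bound. The largest possible ones have $d^2$ vectors in $\C^d$ and are called SICs. Zauner \cite{Za} conjectured that they exist for every $d$. Recent preprints are reported to prove this conjecture by means of class field theory (see \cite{VO} for references). We will not use those results.

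Bojarovska and Paternostro \cite{BP} asked whether a SIC can have a purely combinatorial origin. They computed the coherence of the Gabor system generated by the characteristic function of an $(N,K,\lambda)$ difference set, and showed that this system is not a SIC when $N>3$. For $\lambda=1$ they found just two squared inner products between distinct unnormalized vectors, namely $1$ and $K-1$. These two numbers agree modulo any prime $p$ that divides $K-2$. Iverson, King and Mixon \cite{IKM} showed that, for a Singer difference set, the same system is therefore a SIC over $\F_{q^2}$ whenever $q$ is a power of such a prime and $N$ divides $q+1$. So over finite fields the combinatorial approach does work, although here the field has to grow with the dimension.

Equiangular lines over finite fields were studied systematically by Greaves, Iverson, Jasper and Mixon \cite{GIJM1}. Let $M_q(d)$ be the largest number of equiangular lines in $\F_{q^2}^d$ (see Definition \ref{def:eq}). They proved the Gerzon bound $M_q(d)\leq d^2$ and asked for which pairs $(d,q)$ it is attained. They showed that a complex SIC gives SICs of the same dimension over infinitely many finite fields, but this does not allow one to prescribe the field. They also found SICs over $\F_9$ in the dimensions $2^{2l+1}$. Iverson and Mixon \cite{IM} constructed a SIC from every Hadamard matrix modulo $p$ of order $d\equiv 8\pmod p$, where $p$ is the characteristic and $q\equiv 3\pmod 4$. To our knowledge, it was not known for any fixed $q\not\equiv 3 \pmod 4$ whether the Gerzon bound is even asymptotically correct.

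In the first part of the paper we show that it is asymptotically correct whenever $q$ is not a square. For every such $q$ there is a constant $C_q$ with
$$ d^2-C_q\,d^{5/3}\;\leq\; M_q(d)\;\leq\; d^2 \qquad\text{for all } d. $$
For $q\equiv 2\pmod 3$ we reduce the error to $O_q(d)$. Our lines are built from translates of Singer and quadratic difference sets. They use no modulations, so the field does not need to contain roots of unity of large order.

In the second part we turn to exact equality. Let $d\geq2$, and let $m$ be the odd one of the numbers $d$ and $d+1$. We prove that for every prime power $q$,
$$ M_q(d)=d^2 \quad\Longrightarrow\quad p\nmid d \quad\text{and}\quad \jac{-q}{m}\neq -1, $$
where the last symbol is the Jacobi symbol. The condition on this symbol is an analogue of the Bruck--Ryser--Chowla theorem \cite{BR,CR}. It assumes no symmetry of the lines, and its proof also gives an arithmetic restriction on all complex SICs. If $q\equiv 3\pmod 4$, the condition is sufficient for all large $d\equiv 8\pmod p$. For $q=3$ we find one more obstruction, and thereby determine all dimensions in which a SIC over $\F_9$ exists.

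Two questions are not settled here. Our lower bound does not cover square $q$, and for $q\neq3$ we do not determine all dimensions with $M_q(d)=d^2$.

Section \ref{sec:constr} introduces the notation and contains the constructions, with the main result in Theorem \ref{th:main}. Section \ref{sec:exact} contains the obstruction (Theorem \ref{th:brc}) and the exact results (Theorems \ref{th:eight} and \ref{th:nine}).

\section{Equiangular lines generated by difference sets}\label{sec:constr}

\subsection{Background}

Throughout, $q$ is a power of the prime $p$. For $z\in\F_{q^2}$ we write $\bar z=z^q$ and $|z|^2=z\bar z\in\F_q$. The space $\F_{q^2}^d$ carries the Hermitian form $\langle x,y\rangle=\sum_i \overline{x(i)}\,y(i)$. We denote by $e_j$ the canonical basis vectors, by $\chi_S$ the characteristic function of a set $S$, and by $\one$ and $J$ the all-ones vector and matrix.

\begin{definition}[\cite{GIJM1}]\label{def:eq}
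Let $a,b\in\F_q$ with $a^2\neq b$. Vectors $x_1,\ldots,x_n\in\F_{q^2}^d$ are \textit{$(a,b)$-equiangular} if
$$\langle x_i,x_i\rangle=a \ \text{ for all } i,\qquad |\langle x_i,x_j\rangle|^2=b \ \text{ for all } i\neq j.$$
We denote by $M_q(d)$ the largest $n$ for which such vectors exist, over all choices of $a$ and $b$. A system with $n=d^2$ is called a \textit{SIC}.
\end{definition}

The condition $a^2\neq b$ ensures that the vectors span distinct lines. We will use two standard facts.
\begin{enumerate}[label={(F\arabic*)}]
\item\label{F1} Every Hermitian matrix over $\F_{q^2}$ of rank at most $d$ is the Gram matrix of vectors in $\F_{q^2}^d$. Indeed, it is congruent to a diagonal matrix over $\F_q$, and every element of $\F_q$ has the form $|z|^2$.
\item\label{F2} If $q$ is an odd power of $p$, then $M_q(d)\geq M_p(d)$, because the conjugation of $\F_{q^2}$ restricts to that of $\F_{p^2}$.
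\end{enumerate}

\begin{definition}
A set $\mK\subset\Z_N$ of size $K$ is an $(N,K,\lambda)$ \textit{difference set} if any two distinct translates $\mK+j$ and $\mK+j'$ share exactly $\lambda$ elements.
\end{definition}

The \textit{incidence matrix} $A$ of $\mK$ has the vectors $\chi_{\mK+j}$, $j\in\Z_N$, as its columns. It satisfies
\begin{equation}\label{eq:inc}
A^TA=AA^T=(K-\lambda)I+\lambda J,\qquad A\one=K\one .
\end{equation}
We need two classical families (see \cite{BJL}).
\begin{itemize}
\item \textit{Singer} difference sets exist for every prime $r$ and every $t\geq2$. Their parameters are
$$\left(\frac{r^{t+1}-1}{r-1},\ \frac{r^t-1}{r-1},\ \frac{r^{t-1}-1}{r-1}\right).$$
\item \textit{Quadratic} difference sets consist of the nonzero squares modulo a prime $N\equiv3\pmod4$. Their parameters are $\left(N,\frac{N-1}{2},\frac{N-3}{4}\right)$. For $j\neq0$, exactly one of $j$ and $-j$ lies in $\mK$.
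\end{itemize}

The main result of this section is the following.

\begin{theorem}\label{th:main}
Let $q$ be a prime power which is not a square. There is a constant $C_q$ such that, for every $d\geq1$,
\begin{enumerate}
\item\label{main1} $M_q(d)\geq d^2-C_q\,d^{5/3}$;
\item\label{main2} $M_q(d)\geq d^2-C_q\,d$, provided that $q\equiv2\pmod3$.
\end{enumerate}
\end{theorem}

Every odd power of $2$ is congruent to $2$ modulo $3$. By \ref{F2}, it is therefore enough to prove \ref{main2}, and to prove \ref{main1} when $q=p$ is an odd prime.

\subsection{Singer difference sets}

In this subsection $q=p$ is an odd prime. Each of our vectors will be the sum of one common vector and two unit vectors from different orthogonal summands. This is the pattern of the $28$ equiangular lines in $\R^7$, which was extended to finite orthogonal geometries in \cite{GIJM2}. On its own, the pattern gives about $d^2/2$ lines.

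To double this number, we add a second family of the same kind. The inner products between the two families then lie at the corners of a rectangle. In the Hadamard construction of \cite{JW,IM}, from which we borrow this idea, the rectangle is a square, and this forces $q\equiv3\pmod4$. We will use two difference sets to make a rectangle that is available for every odd $p$.

Consider the circle
$$\Omega=\{z\in\F_{p^2}: |2z-1|^2=1\}.$$
It contains $0$ and $1$ and is closed under conjugation. Choose a nonsquare $s\in\F_p$ such that $s+1=y^2$ for some $y\in\F_p$, possibly $y=0$. For instance, the largest nonsquare among $1,\ldots,p-1$ will do. Let $\theta\in\F_{p^2}$ satisfy $\theta^2=s$, so that $\bar\theta=-\theta$, and put
$$\xi=\frac1{1+\theta},\qquad \eta=\frac{\theta}{1+\theta},\qquad c=\frac{1+y-\theta}{2}.$$
Then
\begin{equation}\label{eq:xieta}
\xi+\eta=1,\qquad |\xi|^2=\frac1{1-s},\qquad |\eta|^2=\frac{-s}{1-s},\qquad \bar\xi\eta=\frac{\theta}{1-s}.
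\end{equation}
The elements $2\xi-1=1-2\eta=\frac{1-\theta}{1+\theta}$, $\,2c-1=y-\theta$ and $2(c+\theta)-1=y+\theta$ all satisfy $|z|^2=1$. Hence
\begin{equation}\label{eq:omega}
0,\ 1,\ \xi,\ \eta,\ c,\ c+\theta\ \in\ \Omega .
\end{equation}

\begin{proposition}\label{pr:three}
Let $r_1$ and $r_2$ be primes with $r_1=1-s$ and $r_2=-1/s$ in $\F_p$. Put
$$N_i=r_i^2+r_i+1,\qquad u=N_1N_2,\qquad u'=u+4(N_1+N_2).$$
Then there are three orthonormal systems $\{w^\tau_\alpha\}_{\alpha=1}^u$, $\tau=0,1,2$, in $\F_{p^2}^{u'}$ such that, for all $\alpha$ and $\beta$,
$$\langle w^0_\alpha,w^1_\beta\rangle\in\{0,\xi\},\qquad
\langle w^0_\alpha,w^2_\beta\rangle\in\{0,\eta\},\qquad
\langle w^1_\alpha,w^2_\beta\rangle\in\{c,c+\theta\}.$$
In particular, all inner products among these $3u$ vectors lie in $\Omega$.
\end{proposition}

\begin{proof}
Let $A_i$ be the incidence matrix of a Singer $(N_i,r_i+1,1)$ difference set, so that $A_i^TA_i=r_iI+J$. Define the $u\times u$ matrices
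$$B_1=\xi\,(A_1\otimes I),\qquad B_2=\eta\,(A_1\otimes A_2),\qquad B_3=\theta\,(I\otimes A_2)+cJ,$$
and the Hermitian matrix
$$W=\begin{bmatrix} I& B_1&B_2\\ B_1^*&I&B_3\\ B_2^*&B_3^*&I\end{bmatrix}.$$
The entries of $W$ are as required. By \ref{F1}, we only have to show that $\rank W\leq u'$.

We compare $W$ with $B^*B$, where $B=\begin{bmatrix}I&B_1&B_2\end{bmatrix}$. The matrix $B^*B$ has rank $u$, and it agrees with $W$ in the first block row and the first block column. By \eqref{eq:xieta} and the choice of the primes,
$$|\xi|^2r_1=1,\qquad |\eta|^2r_1r_2=1,\qquad \bar\xi\eta\, r_1=\theta .$$
It follows that
\begin{align*}
B_1^*B_1-I&=|\xi|^2\,J\otimes I,\\
B_1^*B_2-B_3&=\bar\xi\eta\,J\otimes A_2-cJ,\\
B_2^*B_2-I&=|\eta|^2\big(r_1I\otimes J+J\otimes(r_2I+J)\big).
\end{align*}
Thus $B^*B-W$ has at most four nonzero blocks, each of rank at most $N_1+N_2$. This gives $\rank W\leq u+4(N_1+N_2)$.
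\end{proof}

\begin{example}
Let $p=5$, $s=3$ and $y=2$. We may take $r_1=r_2=3$, so both incidence matrices come from the $(13,4,1)$ difference set $\{0,1,3,9\}$. Here $|\xi|^2=2$ and $|\eta|^2=4$, so the rectangle with corners $0,\xi,1,\eta$ is not a square.
\end{example}

\begin{proposition}\label{pr:glue}
With $u$ and $u'$ as in Proposition \ref{pr:three}, we have
$$M_p(Lu'+1)\geq L(L-1)u^2\qquad\text{for every } L\geq2.$$
\end{proposition}

\begin{proof}
Write $\F_{p^2}^{Lu'+1}$ as the orthogonal sum of a line and $L$ copies $U_1,\ldots,U_L$ of $\F_{p^2}^{u'}$. On the line, choose a vector $w$ with $\langle w,w\rangle=-1/2$. Let $w^\tau_{i,\alpha}$ be the copy of $w^\tau_\alpha$ in $U_i$. For $1\leq i<j\leq L$ and $1\leq\alpha,\beta\leq u$, consider the two kinds of vectors
\begin{equation}\label{eq:kinds}
w^0_{i,\alpha}+w^0_{j,\beta}\qquad\text{and}\qquad w^1_{i,\alpha}+w^2_{j,\beta}.
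\end{equation}
This list has $L(L-1)u^2$ members, and each member $v$ satisfies $\langle v,v\rangle=2$. We claim that $\langle v,v'\rangle\in\Omega$ for any two different members $v$ and $v'$.

\textit{Case 1: they belong to different pairs $(i,j)$.} The two pairs share at most one index. Hence $\langle v,v'\rangle$ is either zero or a single inner product from Proposition \ref{pr:three}.

\textit{Case 2: they belong to the same pair and are of the same kind.} Then $\langle v,v'\rangle=\delta_{\alpha\alpha'}+\delta_{\beta\beta'}\in\{0,1\}$, because $(\alpha,\beta)\neq(\alpha',\beta')$.

\textit{Case 3: they belong to the same pair and are of different kinds.} Since $\Omega$ is closed under conjugation, we may assume that $v$ is of the first kind. Then
$$\langle v,v'\rangle\in\{0,\xi\}+\{0,\eta\}=\{0,\xi,\eta,1\}.$$

In all three cases the claim follows from \eqref{eq:omega}. Now add $w$ to every vector in \eqref{eq:kinds}. We obtain $\langle w+v,w+v\rangle=3/2$ and
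$$|\langle w+v,w+v'\rangle|^2=\tfrac14\,|2\langle v,v'\rangle-1|^2=\tfrac14 .$$
Since $(3/2)^2-1/4=2\neq0$, these vectors are $(3/2,1/4)$-equiangular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}\,\ref{main1} for an odd prime $q=p$]
By enlarging the constant, we may assume that $d$ is large. The residues $1-s$ and $-1/s$ are nonzero. By the prime number theorem for arithmetic progressions, we can choose $r_1$ and $r_2$ in the interval $[d^{1/6},2d^{1/6}]$. Then $u$ is of order $d^{2/3}$, and $u'-u=O(d^{1/3})$. For $L=\lfloor (d-1)/u'\rfloor$ we have $L=O(d^{1/3})$ and
$$Lu=Lu'-L(u'-u)=d-O(d^{2/3}).$$
Proposition \ref{pr:glue} now gives $M_p(d)\geq (Lu)^2-(Lu)\,u=d^2-O(d^{5/3})$.
\end{proof}

\subsection{Quadratic difference sets}

The previous construction requires odd characteristic. We now give a second one, which works for every $q\equiv2\pmod3$, including even $q$. For such $q$, the field $\F_{q^2}$ contains a primitive cube root of unity $\omega$ with $\bar\omega=\omega^2$. We will use that
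\begin{equation}\label{eq:cube}
|\sigma|^2=|\sigma+1|^2=1\qquad\text{for }\sigma\in\{\omega,\bar\omega\}.
\end{equation}

\begin{proposition}\label{pr:paley}
Let $q\equiv2\pmod3$, and let $N$ be a prime with $N\equiv-1\pmod{4p}$. If $d=3+L(N+1)$ with $L\geq1$, then $\F_{q^2}^d$ contains at least $d^2-Nd$ vectors which are $(2,1)$-equiangular.
\end{proposition}

\begin{proof}
Let $\mK\subset\Z_N$ be the quadratic difference set. Its parameters satisfy
$$N\equiv K\equiv\lambda\equiv-1\pmod p .$$
Split the coordinates into consecutive blocks $X_0,X_1,\ldots,X_{2L}$. The block $X_0$ has three elements, the blocks of odd index are copies of $\Z_N$, and the remaining blocks have one element each. For $j\in X_l$ with $l\geq1$, define
$$S_j=\begin{cases} X_0\cup\dots\cup X_{l-1}\cup(\mK+j),&\text{if $l$ is odd},\\ X_0\cup\dots\cup X_{l-1},&\text{if $l$ is even},\end{cases}$$
where the translate $\mK+j$ is taken inside $X_l$. Note that $j\notin S_j$. Moreover, for $j\neq j'$ exactly one of the relations $j\in S_{j'}$ and $j'\in S_j$ holds.

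The number of coordinates before $X_l$ is congruent modulo $p$ to $3$ if $l$ is odd, and to $2$ if $l$ is even. Also, $S_j\subset S_{j'}$ whenever $j$ lies in an earlier block than $j'$. Together with the values of $K$ and $\lambda$, this gives
\begin{equation}\label{eq:two}
\card(S_j\cap S_{j'})\equiv2\pmod p\qquad\text{for all } j,j'\notin X_0,
\end{equation}
including the case $j=j'$.

For every pair $(i,j)$ with $i$ in an earlier block than $j$, and for $\sigma\in\{\omega,\bar\omega\}$, put
$$x_{i,j,\sigma}=\sigma e_j+\chi_{S_j\setminus\{i\}}.$$
Since $N\geq7$, the number of these vectors is $d^2-\sum_l\card(X_l)^2\geq d^2-Nd$. By \eqref{eq:two}, each of them satisfies $\langle x,x\rangle=2$.

Let $x=x_{i,j,\sigma}$ and $x'=x_{i',j',\sigma'}$ have different labels. After exchanging them if necessary, we have $j=j'$ or $j\in S_{j'}$. In both cases $i\in S_j\cap S_{j'}$. Hence, by \eqref{eq:two}, the number
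$$\nu=\card\big((S_j\cap S_{j'})\setminus\{i,i'\}\big)$$
equals $0$ or $1$ in $\F_p$. There are four possibilities.
\begin{itemize}
\item If $j\in S_{j'}$ and $i'\neq j$, then $\langle x,x'\rangle=\bar\sigma+\nu$.
\item If $i'=j$, then $i'\notin S_j$, so $\langle x,x'\rangle=\nu=1$.
\item If $j=j'$ and $\sigma\neq\sigma'$, then $\langle x,x'\rangle=\bar\sigma\sigma'+\nu=\sigma+\nu$.
\item If $j=j'$ and $\sigma=\sigma'$, then $i\neq i'$, so $\nu=0$ and $\langle x,x'\rangle=1$.
\end{itemize}
By \eqref{eq:cube}, we always have $|\langle x,x'\rangle|^2=1$. Finally, $2^2\neq1$ in $\F_q$ because $p\neq3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}\,\ref{main2}]
By Dirichlet's theorem, we can fix a prime $N\equiv-1\pmod{4p}$. We show that $C_q=3N$ works. There is nothing to prove if $d\leq3N$. Otherwise, choose $d'=3+L(N+1)$ with $d-N\leq d'\leq d$. Then
$$M_q(d)\geq M_q(d')\geq(d-N)^2-Nd\geq d^2-3Nd. \qedhere$$
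\end{proof}

\end{document}

\section{Reaching the Gerzon bound}\label{sec:exact}

We now ask when the error term in Theorem \ref{th:main} can be removed. As we will see, the answer depends on the arithmetic of $d$.

\subsection{An arithmetic obstruction}

To treat finite fields and subfields of $\C$ together, let $E/F$ be any separable quadratic field extension. Let $\mH$ be the $F$-vector space of Hermitian $d\times d$ matrices over $E$. It has dimension $d^2$, and over $E$ it spans all $d\times d$ matrices. Let $\mH_0\subset\mH$ be the subspace of traceless matrices. We consider rank one matrices $P_1,\ldots,P_n\in\mH$ such that
\begin{equation}\label{eq:P}
\Tr P_i=a,\qquad \Tr[P_iP_j]=b\ \ (i\neq j),\qquad \kappa:=a^2-b\neq0 .
\end{equation}
Equiangular vectors give such matrices through $P_i=x_ix_i^*$. Since $\Tr[P_i^2]=a^2$, the matrix $(\Tr[P_iP_j])_{i,j}$ equals $\kappa I+bJ$.

The next proposition is essentially contained in \cite{GIJM1,IKM}. We include a proof that is valid in every characteristic.

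\begin{proposition}\label{pr:design}
Assume \eqref{eq:P}. Then $n\leq d^2$. If $n=d^2$ and $d\geq2$, then the following is true.
\begin{enumerate}
\item\label{d1} In $F$ we have $d\neq0$, $b\neq0$ and $a^2=(d+1)b$.
\item\label{d2} $\sum_i\Tr[XP_i]\,P_i=db\,(X+\Tr[X]\,I)$ for every $d\times d$ matrix $X$ over $E$.
\item\label{d3} If $a\neq0$, the $P_i$ form a basis of $\mH$. If $a=0$, they sum to zero and span $\mH_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\sum_ic_iP_i$ is a multiple of $I$. Pairing with $P_j$ shows that $\kappa c_j+b\sum_ic_i$ does not depend on $j$, so all the $c_j$ are equal. In particular, $\sum_iP_i=0$ is the only possible linear relation, up to a factor. If it holds, then $I$ is not in the span of the $P_i$. In either case $n\leq d^2$.

Now let $n=d^2$ and $d\geq2$. Put $\Lambda(X)=\sum_i\Tr[XP_i]P_i$, so that
$$\Lambda(P_j)=\kappa P_j+b\sum_iP_i .$$
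In each of the two cases below, we find $\gamma\in F$ with
\begin{equation}\label{eq:gamma}
\Lambda(X)=\kappa X+\gamma\Tr[X]\,I
\end{equation}
for all $X\in\mH$, and hence for all matrices $X$. Applying \eqref{eq:gamma} to matrix units gives
$$\sum_iP_i(1,1)P_i(2,2)=\gamma,\qquad \sum_iP_i(2,1)P_i(1,2)=\kappa .$$
Every $P_i$ has rank one, so it follows that $\gamma=\kappa$.

\textit{Case 1: the $P_i$ form a basis of $\mH$.} Then $a\neq0$, since $\mH\neq\mH_0$. As $I$ lies in the span, we have $\sum_iP_i=hI$ for some $h\neq0$. Thus \eqref{eq:gamma} holds with $\gamma=bh/a$. Hence $bh=\kappa a$, and in particular $b\neq0$. Pairing $\sum_iP_i=hI$ with $P_j$ gives $\kappa+d^2b=ha$. Therefore
$$b\kappa+d^2b^2=\kappa a^2=\kappa^2+b\kappa,$$
which shows that $d\neq0$. Taking traces gives $d^2a=hd$. So $h=da$ and $\kappa=db$.

\textit{Case 2: $\sum_iP_i=0$.} Pairing with $P_j$ gives $\kappa+d^2b=0$, so $d\neq0$ and $b\neq0$. Taking traces gives $a=0$. Hence the $P_i$ span $\mH_0$, and $\Lambda(I)=0$. Since $\mH=\mH_0\oplus FI$, equation \eqref{eq:gamma} holds with $\gamma=-\kappa/d$. So $d=-1$ in $F$, and $\kappa=-b=db$.

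In both cases $\gamma=\kappa=db$, and all three claims follow.
\end{proof}

A SIC thus provides a very regular basis of $\mH$ or $\mH_0$. Following the idea of Bruck, Ryser and Chowla, we compute an invariant of a quadratic form once in this basis and once in the standard one.

\begin{proposition}\label{pr:disc}
Let $F$ have characteristic different from $2$, and write $E=F(\sqrt D)$. Assume \eqref{eq:P} with $n=d^2$ and $d\geq2$. Let $m$ be the odd one of $d$ and $d+1$, and suppose that $m\neq0$ in $F$. Then $m\,(-D)^{(m-1)/2}$ is a square in $F$.
\end{proposition}

\begin{proof}
We compute the discriminant of the bilinear form $\Tr[XY]$ on $\mH$, up to nonzero squares in $F$.

In the standard coordinates,
$$\Tr[X^2]=\sum_kX(k,k)^2+2\sum_{k<l}|X(k,l)|^2 .$$
Each off-diagonal entry $\alpha+\beta\sqrt D$ contributes the binary form $2(\alpha^2-D\beta^2)$. Hence the discriminant is $(-D)^{\binom d2}$. Note that $\binom d2\equiv\frac{m-1}2\pmod2$. It remains to show that the discriminant is also equal to $m$.

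\textit{Case $a\neq0$.} In the basis $P_1,\ldots,P_n$, Proposition \ref{pr:design} gives
$$\det(\kappa I+bJ)=\kappa^{n-1}(\kappa+d^2b)=(db)^{n-1}\,d\,a^2 .$$
If $d$ is odd, then $n-1$ is even, and this is $d=m$ up to squares. If $d$ is even, it is $b$ up to squares, and $b=a^2/(d+1)=a^2/m$.

\textit{Case $a=0$.} Now $d+1=0$ in $F$, so our assumption on $m$ means that $m=d$ is odd. The matrices $P_1,\ldots,P_{n-1},I$ form a basis of $\mH$, and $I$ is orthogonal to every $P_i$. Using $\kappa+nb=0$ and $\kappa=-b$, we obtain the discriminant
$$d\,\kappa^{n-2}\big(\kappa+(n-1)b\big)=d\,\kappa^{n-1}.$$
This is again $m$ up to squares.
\end{proof}

\begin{theorem}\label{th:brc}
Let $q$ be any power of a prime $p$, let $d\geq2$, and let $m$ be the odd one of $d$ and $d+1$. If $\F_{q^2}^d$ contains a SIC, then
$$p\nmid d\qquad\text{and}\qquad\jac{-q}{m}\neq-1 .$$
\end{theorem}

\begin{proof}
The first claim is part of Proposition \ref{pr:design}. If $p$ divides $m$, the Jacobi symbol is zero, so we assume that $p\nmid m$. Write $q=p^k$. We have to prove that
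\begin{equation}\label{eq:goal}
\jac qm=(-1)^{(m-1)/2}.
\end{equation}

\textit{Case $p$ odd.} Put $m^*=(-1)^{(m-1)/2}m$. By Proposition \ref{pr:disc}, the element $m^*D^{(m-1)/2}$ is a square in $\F_q$, where $D$ is a nonsquare. So the quadratic character of $\F_q$ takes the value $(-1)^{(m-1)/2}$ at $m^*$. By quadratic reciprocity, this value is also
$$\jac{m^*}{p}^k=\jac pm^k=\jac qm .$$

\textit{Case $p=2$.} Here $d=m$ is odd, and $a=0$ by Proposition \ref{pr:design}\,\ref{d1}. We replace the discriminant by the Arf invariant. Recall that a nondegenerate quadratic form $Q$ of even dimension over $\F_q$ has a type $\varepsilon(Q)=\pm1$, which is $+1$ exactly when $Q$ is hyperbolic (see \cite{Ta}). We use the following standard properties.
\begin{itemize}
\item The type is multiplicative under orthogonal sums and is unchanged by scaling.
\item The form $z\mapsto|z|^2$ on $\F_{q^2}$ has type $-1$.
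\item If $Q$ is defined over $\F_2$, its type over $\F_q$ is the $k$th power of the sign of $\sum_x(-1)^{Q(x)}$, where $x$ runs over the $\F_2$-rational vectors.
\end{itemize}

For odd $t$, let $R_t$ be the restriction of $\sum_{i<j}c_ic_j$ to the hyperplane $\sum_ic_i=0$ of $\F_q^t$. Its polar form is the dot product, which is nondegenerate on this hyperplane. On a binary vector of even weight $2l$, the form $R_t$ takes the value $l$ modulo $2$. Since
$$\sum_l(-1)^l\binom t{2l}=2^{t/2}\cos\frac{\pi t}4$$
has sign $\jac2t$, we get $\varepsilon(R_t)=\jac qt$.

Now consider on $\mH_0$ the sum of the principal $2\times2$ minors,
$$Q(X)=\sum_{k<l}\big(X(k,k)X(l,l)-|X(k,l)|^2\big).$$
This form is the orthogonal sum of $R_d$ and $\binom d2$ copies of $|z|^2$. Hence
$$\varepsilon(Q)=\jac qd\,(-1)^{(d-1)/2}.$$
On the other hand, the polar form of $Q$ is $\Tr X\Tr Y-\Tr[XY]$, and $Q(P_i)=0$ because $P_i$ has rank one. Therefore
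$$Q\Big(\sum_ic_iP_i\Big)=\kappa\sum_{i<j}c_ic_j .$$
Since $n=d^2$ is odd, the hyperplane $\sum_ic_i=0$ does not contain $\one$. By Proposition \ref{pr:design}\,\ref{d3}, the map $(c_i)\mapsto\sum_ic_iP_i$ is thus an isomorphism from this hyperplane onto $\mH_0$. It follows that $\varepsilon(Q)=\varepsilon(R_{d^2})=1$. Comparing the two values gives \eqref{eq:goal}.
\end{proof}

\begin{remark}
On odd positive integers, the map $d\mapsto\jac{-q}{d}$ is a Dirichlet character modulo $4q$, and it takes the value $-1$ at $4q-1$. So for every $q$, Theorem \ref{th:brc} excludes at least half of the odd residue classes modulo $4q$. The table lists the dimensions that it leaves open over the smallest fields.
\renewcommand{\arraystretch}{1.3}
$$
\begin{array}{|c|l|}
\hline
\text{Field} & \text{Dimensions not excluded by Theorem \ref{th:brc}}\\ \hline
\F_4 & d\equiv1,3 \pmod 8\\ \hline
\F_9 & d\equiv1,2 \pmod 6\\ \hline
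\F_{16} & d\equiv1 \pmod 4\\ \hline
\F_{25} & d\equiv1,2,3,4,6,7,8,9,14 \pmod{20}\\ \hline
\end{array}
$$
\renewcommand{\arraystretch}{1}
\end{remark}

The same computation restricts the numbers with which a complex SIC can be written down, whether or not it is a Gabor frame.

\begin{corollary}
Let $P_1,\ldots,P_{d^2}$ be the orthogonal projections onto the lines of a SIC in $\C^d$, where $d\geq2$. Let $m$ be the odd one of $d$ and $d+1$. Then the field generated by the entries of the $P_i$ contains a square root of $(-1)^{(m-1)/2}m$.
\end{corollary}

\begin{proof}
This field $E$ is closed under complex conjugation. It is not real, because the $P_i$ span all complex Hermitian matrices. So $E=F(\sqrt D)$ with $F=E\cap\R$. Since $D$ is a square in $E$, the claim follows from Proposition \ref{pr:disc}.
\end{proof}

\subsection{Exact existence results}

We first show that Theorem \ref{th:brc} is sharp for all large dimensions in one residue class. A matrix $H\in\{\pm1\}^{d\times d}$ is a \textit{Hadamard matrix modulo $p$} if $HH^T\equiv dI\pmod p$. When $p\nmid d$, this is equivalent to $H^TH\equiv dI\pmod p$.

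The following construction is due to Iverson and Mixon, who adapted a description of the Hoggar lines by Jedwab and Wiebe \cite{JW}. We include the short verification.

\begin{proposition}[\cite{IM}]\label{pr:IM}
Let $q\equiv3\pmod4$ and $d\equiv8\pmod p$. If there is a Hadamard matrix modulo $p$ of order $d$, then $\F_{q^2}^d$ contains a SIC.
\end{proposition}

\begin{proof}
Let $\iota\in\F_{q^2}$ satisfy $\iota^2=-1$, so that $\bar\iota=-\iota$. Put $z=-2(1+\iota)$. Then $z+\bar z=-4$ and $|z|^2=8$. The $d^2$ vectors $x_{ij}=He_j+zH_{ij}e_i$ satisfy
$$\langle x_{ij},x_{kl}\rangle=8\delta_{jl}+zH_{kj}H_{kl}+\bar zH_{ij}H_{il}+8\delta_{ik}H_{ij}H_{il}.$$
This equals $12$ if $(i,j)=(k,l)$, and it lies in $\{\pm4,\pm4\iota\}$ otherwise. Finally, $12^2-16=2^7\neq0$.
\end{proof}

The even dimensions in the next theorem are an immediate consequence of this proposition. For the odd ones we combine it with Singer difference sets, using the direct sum technique for modular Hadamard matrices from \cite{LS,Ku}.

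\begin{theorem}\label{th:eight}
Let $q\equiv3\pmod4$, and let $d\geq2$ satisfy $d\equiv8\pmod p$.
\begin{enumerate}
\item\label{e1} If $d$ is even, then $\F_{q^2}^d$ contains a SIC.
\item\label{e2} If $d$ is odd and $p\equiv3\pmod8$, then it contains no SIC.
\item\label{e3} If $d$ is odd and $p\equiv7\pmod8$, then it contains a SIC, provided that $d$ is sufficiently large in terms of $p$.
\end{enumerate}
In particular, for all large $d$ in this residue class, a SIC exists if and only if the condition of Theorem \ref{th:brc} holds.
\end{theorem}

\begin{proof}
\ref{e1} Let $G=J-2I$ be of order $d/2$. Since $d/2\equiv4\pmod p$, we have $GG^T\equiv4I$. Hence $\left[\begin{smallmatrix}G&G\\G&-G\end{smallmatrix}\right]$ is a Hadamard matrix modulo $p$ of order $d$, and Proposition \ref{pr:IM} applies.

\ref{e2} The number $q$ is an odd power of $p$, and $p\equiv3\pmod4$. For odd $d$, quadratic reciprocity gives
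$$\jac{-q}d=\jac{-p}d=\jac dp=\jac2p .$$
This equals $-1$ when $p\equiv3\pmod8$, so the claim follows from Theorem \ref{th:brc}.

\ref{e3} All congruences below are modulo $p$. Let $t=(p-1)/2$, which is odd and at least $3$. Choose an odd prime $r$ with $2r\equiv1$. Then $r\not\equiv1$, and $r^t\equiv1$ because $2$ is a square modulo $p$. The Singer difference set for $r$ and $t$ therefore has
$$K\equiv0,\qquad N=1+rK\equiv1,\qquad K-\lambda=r^{t-1}\equiv2 .$$
Moreover, $K$ is a sum of $t$ odd numbers, so $N$ is even. Let $A$ be the incidence matrix and put $G=J-2A$. By \eqref{eq:inc},
$$GG^T\equiv8I-7J,\qquad G\one\equiv\one .$$

Suppose now that $d>N$. The integer $d'=d-N+1$ is positive, even and congruent to $8$. By the proof of \ref{e1}, there is a Hadamard matrix modulo $p$ of order $d'$. We change signs of rows and columns so that its first row and first column consist of ones, and then delete this row and this column. The remaining matrix $C$ has order $d'-1\equiv7$ and satisfies
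$$CC^T\equiv8I-J,\qquad C\one\equiv-\one .$$
Consider the $d\times d$ matrix
$$H=\begin{bmatrix}C&J\\ J&G\end{bmatrix},$$
where the blocks $J$ are rectangular. The diagonal blocks of $HH^T$ are
$$CC^T+NJ\equiv8I\qquad\text{and}\qquad(d'-1)J+GG^T\equiv8I .$$
Every other entry is a row sum of $C$ plus a row sum of $G$, so it is congruent to zero. Hence $H$ is a Hadamard matrix modulo $p$, and Proposition \ref{pr:IM} applies.
\end{proof}

Over $\F_9$, one more argument removes the remaining residue class.

\begin{theorem}\label{th:nine}
Let $d\geq2$. Then $\F_9^d$ contains a SIC if and only if $d\equiv2\pmod6$.
\end{theorem}

\begin{proof}
If $d\equiv2\pmod6$, a SIC exists by Theorem \ref{th:eight}\,\ref{e1}.

Conversely, let $x_1,\ldots,x_{d^2}$ be a SIC with parameters $a,b\in\F_3$. By Proposition \ref{pr:design}, we have $b=\pm1$ and $a^2=(d+1)b$. Put
$$z=\langle x_1,x_2\rangle,\qquad X=x_2x_1^*,\qquad \rho_i=\Tr[XP_i]=\langle x_1,x_i\rangle\langle x_i,x_2\rangle .$$
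Multiplying the identity in Proposition \ref{pr:design}\,\ref{d2} by $X$ and taking the trace, we get
$$\sum_i\rho_i^2=db\,\big(\Tr[X^2]+(\Tr X)^2\big)=2db\,z^2 .$$
Since $\rho_1=\rho_2=az$, this leads to
\begin{equation}\label{eq:rho}
\sum_{i\geq3}\rho_i^2=2(db-a^2)z^2=-2b\,z^2 .
\end{equation}
In $\F_9$ we have $|\rho|^2=\rho^4$. For $i\geq3$ it follows that $\rho_i^4=b^2=1$, and so $\rho_i^2=\pm1$. By \eqref{eq:rho}, the nonzero element $z^2$ lies in $\F_3$. Therefore $b=z^4=1$.

Now $a^2\neq b$ forces $a=0$, and hence $d\equiv2\pmod3$. By Theorem \ref{th:eight}\,\ref{e2}, such a dimension must be even.
\end{proof}

\begin{remark}
Neither construction of Section \ref{sec:constr} applies when $q$ is a square. In that case every element of $\F_p$ is a square in $\F_q$, and the cube roots of unity are fixed by conjugation. We do not know whether $M_q(d)/d^2$ tends to $1$ for such $q$. The smallest field also remains interesting. Over $\F_4$, the proof of Theorem \ref{th:main}\,\ref{main2} with the difference set $\{1,2,4\}\subset\Z_7$ gives $M_2(d)\geq d^2-21d$, while equality in the Gerzon bound requires $d\equiv1,3\pmod8$. We do not know whether equality holds there for any $d>3$.
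\end{remark}

% Typesetting note: delete the stray end-of-document command just before Section 3 when compiling.
\end{document}
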